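# The Value of a Query: Exact Path–Frequency Limits of Membership Inference Against Every Accurate Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership attacks on denoising generative models are compared at fixed query budgets, but it is not known what a budget guarantees when the learner is free to defend itself. We determine this for rectified flow on high-dimensional Gaussian populations with unknown covariance. The learner may output any stateless predictor. It is constrained only by its statistical efficiency at each path position and in each frequency band.

With $n$ training examples in dimension $d$, the critical budget is $n/d$ queries. Below it, an accurate learner can defeat every adaptive attack. Above it, the fraction of the training set that is necessarily exposed equals the efficiency of the best-learned position–band cell. At the critical scale we obtain the minimax Kullback–Leibler leakage with its exact constant. If every cell has efficiency $\eta$, one query is worth

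$$\frac{d}{2n}\cdot\frac{\tau}{\mathbb E(|s|-\tau)_+}\ \text{ nats},\qquad s\sim\mathcal N(0,1),\quad \mathbb P(|s|\le\tau)=\eta .$$

A clipped noisy denoiser and an attack with reflected query pairs attain this value from the two sides. Attacks that query only noised copies of the candidate have no such guarantee: a fully efficient learner can defeat any polynomial number of those queries.

## 1 Introduction

A denoiser returns an entire image for every query, and a membership attack must decide how to use it. PaFMIA (Anonymous, 2027) showed that resolving these answers by path position and spatial frequency can greatly improve detection at a fixed budget. Its analysis explains the improvement for a specified linear predictor and for assumed feature distributions.

An auditor needs to know which part of this leakage is unavoidable. Another learner could reach the same accuracy while clipping individual contributions, adding noise, discarding data, or recognizing suspicious inputs. Another attacker could choose its inputs adaptively. This leads to our question: **given only how accurately a denoiser has learned each band at each position, how much membership evidence can $B$ queries be guaranteed to extract?**

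We answer it by optimizing over both learners and attacks. There are three contributions.

1. **Threshold.** Order $n/d$ queries are necessary and sufficient, so the attacker must receive about as many real numbers as there are training examples. We determine the limiting minimax ROC curve on both sides of the threshold (Theorem 1).
2. **Exact rate.** At the threshold, the minimax leakage is $Bd\mathcal L/(2n)$ to first order. The constant $\mathcal L$ solves a variational problem over densities on the real line, in which bands are summed and positions are maximized (Theorem 2).
3. **Separation.** Queries on the candidate's own interpolation path can be rendered uninformative at no asymptotic cost in accuracy, whatever representation the attacker builds from them (Theorem 3).

## 2 Background and problem setup

### 2.1 Populations and the prediction task

Images are vectors in $\mathbb R^d$, written in an orthonormal frequency basis. The coordinates form a fixed number $L$ of bands, with projections $\Pi_b$ and sizes $d_b$, where $d_b/d\to\omega_b>0$. Fix a positive diagonal power spectrum $\Lambda$. The population is $\mathcal N(0,\Sigma)$, with $\Sigma$ in

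$$\mathcal C=\{\Lambda^{1/2}\Omega\Lambda^{1/2}:\ \Omega=I+\Delta,\ \Delta=\Delta^\top,\ \|\Delta\|_{\rm op}\le\delta\},\qquad \delta=(d/n)^{1/3}.\tag{1}$$

The radius is much larger than the sampling error $\sqrt{d/n}$, so knowing $\Lambda$ does not replace learning. A shrinking class is the usual setting for exact minimax constants. Our attacks also apply to learners that are accurate on any larger class.

At position $t$, rectified flow (Liu et al., 2023) predicts $x-z$ from $y=tx+(1-t)z$, where $z\sim\mathcal N(0,I)$. With $C_\Sigma=t^2\Sigma+(1-t)^2I$, the optimal velocity is $v_\Sigma=(y-(1-t)C_\Sigma^{-1}y)/t$. Define

$$P=t^2\Lambda C_\Lambda^{-1},\qquad r_t=\operatorname{tr}P,\qquad w=t\Lambda^{1/2}C_\Lambda^{-1}y .$$

Every predictor can be written as $v_\Lambda+(1-t)\Lambda^{1/2}C_\Lambda^{-1}F(w)$. We therefore treat $w$ as the query and $F(w)$ as the answer. By the resolvent identity, $v_\Sigma$ corresponds to

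$$F_\Sigma(w)=\Delta(I+P\Delta)^{-1}w.\tag{2}$$

Fix a finite set of positions $\mathcal T\subset(0,1)$. All limits take $d\to\infty$ with

$$d^{1+\epsilon_0}\le n\le d^{1-\epsilon_0}r_t\qquad(t\in\mathcal T)\tag{3}$$

for a fixed $\epsilon_0>0$. The quantity $r_t\le d$ is the effective number of frequencies above the noise floor. Condition (3) allows $n=d^a$ for every $1<a<2$ when the spectrum is flat, or when it is the image-like spectrum $\Lambda_{kk}\propto1/k$, normalized to unit average variance.

### 2.2 Learners and their efficiency profiles

A *learner* is any measurable, possibly randomized map from $n$ independent examples to a predictor. The predictor may be nonlinear, store the training set, and use fresh randomness on each call. It keeps no state between calls. Its normalized risk in cell $(t,b)$ is

$$R_{t,b}=\sup_{\Sigma\in\mathcal C}\frac{n}{d_br_t}\,\mathbb E\,|\Pi_b(F(w)-F_\Sigma(w))|^2,\tag{4}$$

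where $w$ comes from a fresh example. This is the excess rectified-flow loss in band $b$, with fixed coordinate weights. The best achievable limit is $1$ (Appendix A.3).

Fix a profile $\eta=(\eta_{t,b})$ with entries in $(0,1)$. A learner is *$\eta$-efficient* if $\limsup R_{t,b}\le\rho_{t,b}:=1/\eta_{t,b}$ in every cell.

### 2.3 Membership inference with a query budget

The candidate is either a uniformly chosen training example or an independent population example. The attacker knows $\Sigma$ and the learning algorithm. It makes $B$ adaptive queries at arbitrary inputs and positions.

Let $\mathbb P_1$ and $\mathbb P_0$ be the member and nonmember laws of its complete view, including the candidate. For a given learner, define

$$\mathrm{Leak}_B=\sup\mathrm{KL}(\mathbb P_1\|\mathbb P_0),\qquad \mathrm{Pow}_B(\alpha)=\sup\{\mathrm{TPR}:\mathrm{FPR}\le\alpha\}.$$

Both suprema range over $\Sigma\in\mathcal C$ and all attacks. The attacks we construct are nonadaptive and use nothing about the learner except $\eta$.

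## 3 The query cost of membership inference

### 3.1 A threshold at $n/d$ queries

**Theorem 1 (Threshold and exposed fraction).** Fix $\alpha\in(0,1)$ and let $\eta_{\max}=\max_{t,b}\eta_{t,b}$.

(a) If $Bd/n\to0$, some $\eta$-efficient learner has $\mathrm{Pow}_B(\alpha)\to\alpha$.

(b) If $Bd/n\to\infty$, every $\eta$-efficient learner has

$$\liminf\mathrm{Pow}_B(\alpha)\ge\alpha+(1-\alpha)\eta_{\max}.$$

(c) Some $\eta$-efficient learner has power at most $\alpha+(1-\alpha)\eta_{\max}+o(1)$ with any number of queries.

The attack in (b) reads one band at one position. A single well-learned cell therefore forces exposure, however large the global error is. The queries do not depend on the candidate, so one batch of answers serves all candidates.

The threshold persists when the class does not shrink.

**Proposition 1 (A fixed covariance class).** Some learner has bounded risks (4) over all populations with $\|\Delta\|_{\rm op}\le1/2$ and has leakage $O(Bd/n)$ on all of them.

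Conversely, Theorem 1(b) applies to every learner with bounded risks on this larger class.

### 3.2 The exact value of a query

Let $s\sim\mathcal N(0,1)$. Let $\mathcal Q$ consist of the even Lipschitz functions $q$ that are bounded, are bounded below by a positive constant, and satisfy $\mathbb Eq(s)=1$. Define $\ell(\eta,q)>0$ as the unique solution of

$$\mathbb E\left[\frac{\ell\,s^2}{\ell+q(s)}\right]=\eta,\tag{5}$$

and set

$$\mathcal L_t=\sup_{q\in\mathcal Q}\sum_{b=1}^L\omega_b\,\ell(\eta_{t,b},q),\qquad\mathcal L=\max_{t\in\mathcal T}\mathcal L_t.\tag{6}$$

**Theorem 2 (Exact minimax leakage).** Suppose $Bd/n\to\kappa\in[0,\infty)$. Every $\eta$-efficient learner satisfies

$$\liminf\mathrm{Leak}_B\ge\kappa\mathcal L/2 .$$

For every $\varepsilon>0$, some $\eta$-efficient learner, not depending on $B$, satisfies

$$\limsup\mathrm{Leak}_B\le\kappa(\mathcal L+\varepsilon)/2 .$$

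If all bands at position $t$ have efficiency $\eta$, then $\mathcal L_t=\tau/\mathbb E(|s|-\tau)_+$, where $\mathbb P(|s|\le\tau)=\eta$.

The function $q$ describes how strongly the attacker aligns its queries with the candidate. All bands share one $q$ because they are read from the same prediction. Table 1 evaluates the formula.

*Table 1: Minimax leakage for a constant efficiency profile.*

| Efficiency $\eta$ | Clipping level $\tau$ | $\mathcal L$ | Queries per nat |
|---|---|---|---|
| 0.1 | 0.126 | 0.185 | $10.8\,n/d$ |
| 0.5 | 0.674 | 2.26 | $0.88\,n/d$ |
| 0.9 | 1.645 | 39.4 | $0.051\,n/d$ |

### 3.3 The matching learner and attack

Write $X=\Lambda^{-1/2}x$ for a rescaled example.

**Bounded influence.** The plug-in answer is $n^{-1}\sum_iX_i(X_i\cdot w)-w$. A query aligned with $X_i$ makes the $i$th term very large. The optimal learner replaces the inner product by a bounded function of it, and spends its remaining error allowance on fresh Gaussian noise. For a constant profile, that function is Huber clipping at level $\tau$.

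**Reflected pairs.** An answer also contains sampling error from the other $n-1$ examples, which acts as further noise. To reach the exact constant, the attacker must remove this error without knowing the learner. It draws an input, reflects it along a direction determined by the candidate, perturbs both copies slightly, and subtracts the answers.

The candidate's contribution changes sign under this reflection. The main technical step shows that the smooth part of any accurate predictor's error is, on average, almost unchanged by it (Proposition C2). Suppose a learner reshapes its response to hide from aligned queries. It pays for the reshaping out of its error allowance, and the error it creates cancels in the difference. Balancing these effects gives (6).

### 3.4 Queries on the candidate's path

A *path attack* queries $t_jx+(1-t_j)z_j$ at prescribed positions $t_j\in\mathcal T$. Each $z_j$ is standard Gaussian or zero. The noises may be shared or otherwise dependent, but are jointly independent of the candidate, the data and the model. The decision rule is arbitrary. This class contains denoising-loss attacks and both PaFMIA variants.

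**Theorem 3 (Path attacks can be blinded).** Some learner has $R_{t,b}\to1$ in every cell, while every path attack on every $\Sigma\in\mathcal C$ satisfies

$$\mathrm{TV}(\mathbb P_1,\mathbb P_0)\le CBn\exp(-c\min_tr_t)$$

for large $d$ and absolute constants $C,c>0$.

By Theorem 1(b), the same learner has $\mathrm{Pow}_B(\alpha)\to1$ as soon as $Bd/n\to\infty$. The failure of all path attacks therefore cannot certify privacy.

## 4 Related work

**Diffusion and flow attacks.** The position–band representation, the fixed-budget question and the use of shared-noise contrasts come from PaFMIA (Anonymous, 2027). Sesmat et al. (2026) and Rao & Moyer (2026) locate membership signals along the flow path. DIME derives a query-efficient statistic from the empirical denoiser (Do & Alabi, 2026a). These works study particular predictors, whereas our attack guarantees cover all accurate learners.

**Tracing.** Sankararaman et al. (2009) related detection power to the ratio between released statistics and sample size. Fingerprinting arguments apply to arbitrary accurate algorithms (Bun et al., 2014; Dwork et al., 2015), including covariance estimators (Kamath et al., 2022). Our use of an inverse-Wishart prior follows Narayanan (2023) and Portella & Harvey (2025). Attias et al. (2024) and Voitovych et al. (2025) trace a constant fraction of examples in convex optimization, and our second-moment step for Theorem 1(b) is of the same kind. These robust attacks read the released estimate and leave constant factors unresolved. Ours make $o(d)$ evaluations of an arbitrary function and are sharp in the constant.

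**Private prediction and optimal noise.** Dwork & Feldman (2018) study privacy through a prediction interface, and Zhu et al. (2026) give adaptive guarantees for a stateful one. Do & Alabi (2026b) optimize Gaussian noise for the empirical denoiser, and Cheng et al. (2026) analyze a clipped version of that denoiser. Dong et al. (2021) and Wei et al. (2026) prove sharp optimality results among additive-noise mechanisms. We know of no earlier exact query–accuracy–leakage law over all learners for a generative prediction task.

**Sources of the defenses.** Clipping is the classical solution of the bounded-influence problem (Huber, 1964; Hampel, 1974). Proposition 1 uses noisy matrix–vector iterations, in the spirit of Hardt & Price (2014). Theorem 3 adapts the Split-AI idea of answering a recognized training point with a model that omitted it (Tang et al., 2022).

## 5 Discussion

Bands and positions play different roles in (6). Every accurately learned band adds evidence at no query cost, while one position suffices for the minimax guarantee. Our attacker knows the population, so it has no need to estimate image difficulty. This is consistent with PaFMIA's proposal that a second position helps by cancelling that difficulty, although it does not establish the proposal for neural models.

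The results are asymptotic and concern Gaussian populations. The exact constants are local in the sense of (1), and the attacks are guaranteed on some population in the class. At the critical budget we determine the minimax divergence, but not the whole ROC curve. Knowledge of the population can be expensive to replace with reference samples (Haghifam et al., 2025). Services that remember past queries are outside the model.

## 6 Conclusion

In the Gaussian model, a denoiser's path–frequency accuracy profile determines its unavoidable membership leakage. Detection begins at order $n/d$ queries, evidence accumulates at the rate (6), and the exposed fraction saturates at $\eta_{\max}$. Reaching these guarantees requires queries away from the candidate's own path.

## A Mathematical analysis

We first solve the scalar problem (A.2) and show that accuracy forces correlation with the training set (A.3). We then control the error of an arbitrary predictor (A.4), analyze the attacks (A.5–A.6), and construct the learners (A.7–A.8).

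### A.1 Conventions and standard tools

We omit $t$ when it is fixed. The rescaled examples satisfy $X_i\sim\mathcal N(0,\Omega)$, and $S=n^{-1}\sum_iX_iX_i^\top$. A fresh query has the form

$$w=PX_0+(P-P^2)^{1/2}z,\qquad \operatorname{Cov}(w)=Q:=P+P\Delta P,\qquad(1-\delta)P\preceq Q\preceq(1+\delta)P.$$

We write $w=Q^{1/2}g$, where $g$ has the standard Gaussian law $\gamma$. For a candidate $X$, put

$$u=Q^{1/2}X/|Q^{1/2}X|,\qquad g^*=g-2(u\cdot g)u,$$

and define $u_i$ from $X_i$ in the same way.

For functions of $g$, norms and inner products are those of $L^2(\gamma)$. These and all integrals against $\gamma$ also average over the randomness of a call. Matrix inner products are Frobenius products. Asymptotic bounds are uniform on $\mathcal C$, and their constants may depend on fixed design parameters.

By (3), $r\ge d^{2\epsilon_0}$. Call an event *negligible* if its probability is $O(e^{-d^c})$ for some $c>0$. Our integrands have polynomially bounded moments, so such events contribute less than any power of $1/d$.

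We use the following standard results.

- **(T1)** For independent $v_i\in\mathbb R^D$ (Tropp, 2016),
$$\mathbb E\Big\|\sum_iv_iv_i^\top\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb Ev_iv_i^\top\Big\|_{\rm op}+C\log(2D)\,\mathbb E\max_i|v_i|^2.$$
- **(T2)** The singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$. The empirical second-moment matrix of $n\ge d$ i.i.d. uniformly sub-Gaussian vectors has operator-norm error $O(\sqrt{d/n})$ in $L^2$ (Vershynin, 2012).
- **(T3)** A Gaussian polynomial of degree $j$ satisfies $\|f\|_{L^p}\le(p-1)^{j/2}\|f\|_{L^2}$ for $p\ge2$. The self-adjoint operator $T_\theta f(g)=\mathbb Ef(\theta g+\sqrt{1-\theta^2}N)$ multiplies Hermite degree $j$ by $\theta^j$. On that degree, $\|\nabla f\|^2=j\|f\|^2$ (Janson, 1997).
- **(T4)** By the Hanson–Wright inequality, a quadratic form in standard Gaussians with operator norm $O(1)$ and squared Frobenius norm $O(r)$ deviates from its mean by $\varepsilon r$ with probability at most $2e^{-c\varepsilon^2r}$, for $0<\varepsilon\le1$. In particular, $|\Omega w|^2$, $w^\top\Omega w$ and $X^\top QX$ concentrate at $(1+O(\delta))r$.

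### A.2 The scalar problem

Call $\psi=(\psi_b)$ *admissible* if each $\psi_b$ is odd, $\mathbb Es\psi_b(s)=1$, and $\sigma_b^2:=\rho_b-\mathbb E\psi_b^2>0$.

**Proposition A1 (Duality).** We have

$$\mathcal L_t=\min_{\psi\text{ admissible}}\ \operatorname*{ess\,sup}_s\sum_b\omega_b\frac{\psi_b(s)^2}{\sigma_b^2}<\infty.\tag{A1}$$

For equal efficiencies, the value is the one stated in Theorem 2.

*Proof.* Suppose $q\ge0$ and $\ell$ satisfy (5) with $\eta=\eta_b$. Cauchy–Schwarz gives $1\le\mathbb E[(q+\ell)\psi_b^2]\,\eta_b/\ell$, which is equivalent to

$$\mathbb E[q\psi_b^2]\ge\ell\sigma_b^2.\tag{A2}$$

For $q\in\mathcal Q$, equality holds at $\psi_b=\rho_b\ell s/(q+\ell)$. The equality also shows that this choice has $\sigma_b^2>0$. Thus $\mathcal L_t=\sup_q\min_\psi\mathcal J$, where $\mathcal J=\sum_b\omega_b\mathbb E[q\psi_b^2]/\sigma_b^2$.

Allow $\sigma_b=0$, and set $\mathcal J=\infty$ there. The domain of $\psi$ is then convex and weakly compact in $L^2$. In $\psi$, the function $\mathcal J$ is convex and norm-continuous into $(0,\infty]$, hence weakly lower semicontinuous. In $q$, it is either identically infinite or linear and continuous for the supremum norm. Sion's (1958) theorem for quasi-convex–concave functions, applied to $\arctan\mathcal J$, exchanges the minimum and the supremum. The supremum over $q$ is the essential supremum in (A1).

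Let $\operatorname{clip}(s)=\max(-\tau,\min(s,\tau))$ and $m_\tau=\mathbb E(|s|-\tau)_+$, where $\mathbb P(|s|\le\tau)=\eta$. Integration by parts gives $\mathbb E[s\operatorname{clip}(s)]=\eta$, and hence $\mathbb E\operatorname{clip}^2=\eta-\tau m_\tau$. So $\psi=\operatorname{clip}/\eta$ has $\sigma^2=\tau m_\tau/\eta^2$ and $\sup\psi^2/\sigma^2=\tau/m_\tau$. Using this choice in each band proves finiteness and the upper bound for equal efficiencies.

For the lower bound, $q=(|s|-\tau)_+/m_\tau$ has mean one and satisfies (5) with $\ell=\tau/m_\tau$. Inequality (A2) then bounds every essential supremum below by $\tau/m_\tau$. □

### A.3 Accuracy forces correlation with the training set

Fix an $\eta$-efficient learner and a position. The attacker first projects each $\Pi_bF(w)$ onto the ball of radius $|w|$. That ball contains $\Pi_bF_\Sigma(w)$, so the risk does not increase. We keep the name $F$ and put $e=F(w)-\Delta w$. Since $|F_\Sigma(w)-\Delta w|\le2\delta^2|w|$ and $\delta^4=o(d/n)$,

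$$\mathbb E|\Pi_be|^2\le(\rho_b+o(1))\,d_br/n.\tag{B1}$$

Define

$$U(g)=\sqrt{n/r}\,(S-\Omega)w,\qquad J_b(\Sigma)=\sqrt{n/r}\,\mathbb E\langle\Pi_be,U\rangle .$$

Given $g$, the vector $U$ is centered with covariance $[(w^\top\Omega w)\Omega+\Omega ww^\top\Omega]/r$. In particular, $\mathbb E\|\Pi_bU\|^2=(1+o(1))d_b$.

**Proposition B1 (Sharp correlation).** For fixed weights $\beta_b\ge0$, some $\Sigma\in\mathcal C$ satisfies $\sum_b\beta_bJ_b(\Sigma)\ge\sum_b\beta_bd_b-o(d)$.

*Proof.* Let $\nu=\lceil d(n/d)^{5/6}\rceil$, so that $\nu=o(n)$ and $d/\nu=o(\delta^2)$. Draw $\Omega$ from the inverse-Wishart law with scale $\nu I$ and $\nu+d+1$ degrees of freedom.

This law has mean $I$. Its entry variances are $2/(\nu-2)$ on the diagonal and $\nu/[(\nu+1)(\nu-2)]$ off it, so all are at least $1/\nu$. Its diagonal entries are inverse-Gamma variables with bounded moments of every fixed order. By (T2), the event $\Sigma\notin\mathcal C$ is negligible.

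The posterior mean of $\Omega$ given $X_0,\dots,X_n$ is $(\nu I+nS+X_0X_0^\top)/(\nu+n+1)$. The pair $(w,F(w))$ is conditionally independent of $\Omega$ given these examples. Therefore

$$\mathbb E\big[F^\top\Pi_b\{n(S-\Omega)-\nu\Delta+X_0X_0^\top-\Omega\}w\big]=0.$$

Let $\mathbb E'$ denote expectation conditional on $\Sigma\in\mathcal C$. The matrix $S-\Omega$ is centered given $(\Omega,w)$, so $F$ can be replaced by $e$ in the first term. This gives

$$r\,\mathbb E'J_b=\nu\,\mathbb E'[F^\top\Pi_b\Delta w]-\mathbb E'[F^\top\Pi_b(X_0X_0^\top-\Omega)w]+o(1).$$

Put $a^2=\mathbb E'|\Pi_b\Delta w|^2$. The entry variances and $Q\succeq(1-\delta)P$ give $a^2\ge(1-o(1))d_br/\nu$. By (B1), $\Pi_be$ has $L^2$ norm $o(a)$. The first term on the right is thus $(1+o(1))\nu a^2$.

Next, $\mathbb E'|(X_0X_0^\top-\Omega)w|^2=O(dr^2)$, so the second term is $O(ar\sqrt d)$. Its ratio to $\nu a^2$ is $O(\sqrt{r/\nu})=o(1)$. Hence $\mathbb E'J_b\ge(1-o(1))d_b$ for every $b$. Take the weighted sum and choose a $\Sigma$ that attains at least its mean. □

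**Normalization of the risk.** The argument for band $b$ uses only boundedness of $R_{t,b}$. Cauchy–Schwarz gives $J_b\le(\sqrt{R_{t,b}}+o(1))d_b$, so every learner has $\liminf R_{t,b}\ge1$. The plug-in learner $F(w)=(S-I)w$ has $e=\sqrt{r/n}\,U$ and attains the limit $1$.

**Cleaning the answers.** Fix a population supplied by Proposition B1 and a constant $K$. Let $\Gamma_b(g)$ be the orthogonal projection onto the vectors in band $b$ that are orthogonal to $\Omega w$. From each answer, the attacker computes

$$h_b(g)=\sqrt{n/r}\ \mathbf 1\{n|e|^2\le Kdr\}\,\Gamma_be.$$

These fields satisfy

$$|h_b|^2\le Kd,\qquad h_b\cdot\Omega w=0,\qquad\mathbb E\|h_b\|^2\le(\rho_b+o(1))d_b,\tag{B2}$$

$$\mathbb E\langle h_b,U\rangle\ge J_b-C_0K^{-1/4}d-o(d),\tag{B3}$$

with $C_0$ independent of $K$.

To prove (B3), note that $\Gamma_b$ removes one direction from the band, and that this direction depends only on $g$. The component of $U$ along it has second moment $O(1)$, so removing it costs $O(\sqrt d)$. The truncation event has probability $O(1/K)$, and $\mathbb E|U|^4=O(d^2)$ by (T3). Hölder's inequality with exponents $(2,4,4)$ bounds the cost of truncation by $C_0K^{-1/4}d$.

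### A.4 The error of an arbitrary predictor

This section uses only (B2). The fields may depend on the training set in any way. We write $\mathbb E_1$ and $\mathbb E_0$ for expectations with a member and a nonmember candidate.

**Proposition C1 (Near-orthogonal contributions).** Let $V(X)=\Pi_b(XX^\top-\Omega)Q^{1/2}$. Let $\mathsf G$ be the Gram matrix of $V(X_1),\dots,V(X_n)$. The covariance operator of $V(X)$ has norm $O(1)$, and

$$\mathbb E\big|\|\mathsf G\|_{\rm op}-d_br\big|=o(dr).$$

Consequently, let $M$ be a matrix field determined by the data and the model, with $\|M\|^2=O(d)$ surely. Then

$$\mathbb E_0\!\int\!\langle M,V(X)\rangle^2d\gamma=O(d),\qquad\mathbb E_1\!\int\!\langle M,V(X)\rangle^2d\gamma\le\frac{d_br}{n}\big(\mathbb E\|M\|^2+o(d)\big).\tag{C1}$$

*Proof.* The variance formula for Gaussian quadratic forms bounds the covariance operator. Its trace is $O(dr)$, so $\mathbb E\mathsf G_{ij}^2=O(dr)$ for $i\ne j$. These entries are polynomials of degree four. Thus (T3) with $p\asymp\log n$ gives

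$$\mathbb E\max_{i\ne j}\mathsf G_{ij}^2=O(dr\log^4n).$$

On the diagonal, $|V(X_i)|_F=|\Pi_bX_i|\,|Q^{1/2}X_i|+O(\sqrt r)$. By (T4) and a union bound, $\mathbb E\max_i|\mathsf G_{ii}-d_br|=o(dr)$. Now (T1) gives the preliminary bound $\mathbb E\|\mathsf G\|_{\rm op}=O(dr\log n)$.

Fix $A\subset[n]$ and condition on the examples in $A$. The columns of the block $\mathsf G_{A,A^c}$ are independent, and their second-moment matrices have norm $O(\|\mathsf G_{A,A}\|_{\rm op})$. Applying (T1) again yields

$$\mathbb E\|\mathsf G_{A,A^c}\|_{\rm op}^2=O(ndr\log^5n)=o(d^2r^2),$$

by (3). The off-diagonal part of $\mathsf G$ is four times the average of these zero-padded blocks over a uniform $A$. Its expected norm is therefore $o(dr)$.

The nonmember bound in (C1) follows from independence. The member bound follows from $\sum_i\langle M,V(X_i)\rangle^2\le\|\mathsf G\|_{\rm op}|M|_F^2$. □

Fix $\theta\in(0,1)$. Let $\bar h_b$ be the average of $h_b$ over the randomness of a call, and put $H_b=T_\theta\bar h_b$. Then $|H_b|^2\le Kd$ and $\|\nabla H_b\|^2=O(d)$ surely.

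**Proposition C2 (Reflection cancels smooth error).** We have $\|H_b\cdot\Omega w\|^2=O(d)$. The quantity

$$D_b=\int\big(X\cdot H_b(g)-X\cdot H_b(g^*)\big)^2d\gamma$$

satisfies $\mathbb E_0D_b=O(d/r)$ and $\mathbb E_1D_b=O(d^2/n)$.

*Proof.* Put $k=Q^{1/2}\Omega\bar h_b$. By (B2), $g\cdot k=0$ and $\|k\|^2=O(d)$. On polynomial fields, taking the inner product with $g$ equals $\operatorname{div}+\nabla^*$, where $\nabla^*$ is the adjoint of the gradient. Comparing Hermite degrees in $g\cdot k=0$ gives

$$\operatorname{div}k^{(j)}=-\nabla^*k^{(j-2)},$$

with $k^{(-1)}=0$. Also $\|\nabla^*k^{(j)}\|^2\le(j+1)\|k^{(j)}\|^2$ by (T3). Hence $\nabla^*T_\theta k$ and $\operatorname{div}T_\theta k=-\theta^2\nabla^*T_\theta k$ both have squared norm $O(d)$. Their sum is $H_b\cdot\Omega w$, which proves the first claim.

The one-dimensional Gaussian Poincaré inequality along $u$ gives $D_b\le4\|\partial_u(X\cdot H_b)\|^2$. Direct differentiation gives

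$$|Q^{1/2}X|\ \partial_u(X\cdot H_b)=\langle\nabla H_b,V(X)\rangle+\operatorname{div}T_\theta k.$$

The event $|Q^{1/2}X|^2<r/2$ is negligible, and $D_b\le4Kd|X|^2$ always. Off that event, apply (C1) with $M=\nabla H_b$. The resulting bounds are $O(d/r)$ and $O(d^2/n+d/r)$. Finally, $d/r\le d^2/n$ by (3). □

**Proposition C3 (Second moments and tails).** Let $W$ be bounded and Lipschitz. Let $k,k'$ be any of the fields $h_b,H_b$. Then

$$\mathbb E_1\!\int W(u\cdot g)(X\cdot k)(X\cdot k')\,d\gamma=\mathbb EW(s)\ \mathbb E\langle k,k'\rangle+o(d).\tag{C2}$$

For each fixed $\varepsilon>0$ and $j\in\{0,1\}$,

$$\mathbb E_j\!\int(X\cdot h_b)^2\,\mathbf 1\{|X\cdot h_b|>\varepsilon\sqrt n\}\,d\gamma=o(d).\tag{C3}$$

*Proof.* Put $M_W=n^{-1}\sum_iW(u_i\cdot g)X_iX_i^\top$. The left side of (C2) is $\mathbb E\int k^\top M_Wk'\,d\gamma$. Apply (T2) to the positive and negative parts of $W$. For each $g$, this shows that $M_W$ is within $O(\sqrt{d/n})$ of its mean, in $L^2$ of the operator norm.

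Let $\tilde s=X\cdot w/\sqrt{w^\top\Omega w}$. By (T4), $u\cdot g-\tilde s\to0$ in probability. By Cauchy–Schwarz, replacing $u\cdot g$ with $\tilde s$ changes the mean matrix by $o(1)$ in operator norm, in $L^2(\gamma)$. Gaussian regression gives

$$\mathbb E_X[W(\tilde s)XX^\top]=\mathbb EW(s)\,\Omega+\mathbb E[(s^2-1)W(s)]\,\frac{\Omega ww^\top\Omega}{w^\top\Omega w}.$$

Let $\Gamma$ project onto $(\Omega w)^\perp$, and put $M'=M_W-\mathbb EW(s)I$. We conclude that $\|\Gamma M'\|_{\rm op}=o(1)$ and $\|M'\|_{\rm op}=O(1)$ in $L^2$.

By (B2) and Proposition C2, $\mathbb E\|(I-\Gamma)k\|^2=O(d/r)$. Split $k$ into $\Gamma k$ and $(I-\Gamma)k$, and use $|k|,|k'|\le\sqrt{Kd}$. This gives $\mathbb E\int k^\top M'k'\,d\gamma=o(d)$, which is (C2).

For a nonmember, $X\cdot h_b$ is conditionally Gaussian with variance at most $2Kd=o(n)$. This proves (C3) for $j=0$.

For members, (T2) and a union bound show that, outside a negligible event,

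$$\sum_{i\in A}(X_i\cdot v)^2\le C(d+|A|\log n)|v|^2\qquad\text{for all }A\subset[n],\ v\in\mathbb R^d.$$

Take $v=h_b(g)$ and $A=\{i:|X_i\cdot v|>\varepsilon\sqrt n\}$, and call the left side $y$. Since $|A|\le y/(\varepsilon^2n)$ and $d\log n=o(n)$, we get $y\le CKd^2+o(1)y$. Thus $y/n=O(d^2/n)=o(d)$. □

### A.5 The reflection attack

*Proof of the lower bound in Theorem 2.* Assume $\kappa>0$, since otherwise there is nothing to prove. Fix a position and $q\in\mathcal Q$.

**Weights.** Put $\ell_b=\ell(\eta_b,q)$ and $\psi_b=\rho_b\ell_bs/(q+\ell_b)$. Let $\sigma_b^2=\rho_b-\mathbb E\psi_b^2$ and $\beta_b=\rho_b\ell_b/\sigma_b^2$. Choose $\Sigma$ by Proposition B1 with these $\beta_b$.

For a nonzero odd function $c_b$, define

$$p_b=qc_b,\qquad a_b=\mathbb E[qc_b^2],\qquad\mathcal V_b=2\beta_b-\frac{\mathbb E(p_b-\beta_bs)^2}{a_b}-\rho_ba_b.$$

At $c_b=\psi_b/\sigma_b^2$, equality in (A2) gives $a_b=\ell_b/\sigma_b^2$. Also $p_b-\beta_bs=-\ell_b\psi_b/\sigma_b^2$. Hence

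$$\mathcal V_b=\frac{\ell_b}{\sigma_b^2}\,(2\rho_b-\mathbb E\psi_b^2-\rho_b)=\ell_b.$$

The value is continuous in $c_b\in L^2$. We may therefore fix bounded, Lipschitz, odd functions $c_b$ with $\mathcal V_b$ arbitrarily close to $\ell_b$.

**Queries.** Given the candidate, draw $G$ with density $q(u\cdot g)$ relative to $\gamma$. With independent standard Gaussians $N_\pm$, query at the values of $g$ given by

$$G_+=\theta G+\sqrt{1-\theta^2}\,N_+,\qquad G_-=\theta G^*+\sqrt{1-\theta^2}\,N_-.$$

Record

$$Z=n^{-1/2}\sum_bc_b(u\cdot G)\ X\cdot\big(h_b(G_+)-h_b(G_-)\big).$$

Repeat this $m=\lfloor B/2\rfloor$ times. Given the model and the candidate, $Z_1,\dots,Z_m$ are i.i.d. Since $p_b$ is odd, their conditional mean is

$$\mu=2n^{-1/2}\sum_b\int p_b(u\cdot g)\,X\cdot H_b(g)\,d\gamma.$$

Only the part of $X\cdot H_b$ that is odd under reflection contributes, so $\mu^2\le Cn^{-1}\sum_bD_b$. Proposition C2 and $n=o(dr)$ give

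$$\mathbb E_0\mu^2=o(d^2/n^2),\qquad\mathbb E_1\mu^2=O(d^2/n^2).\tag{D1}$$

The conditional densities of $G_\pm$ relative to $\gamma$ are at most $\sup q$. Therefore (C3) gives

$$\mathbb E_j[Z^2\mathbf 1\{|Z|>\varepsilon\}]=o(d/n),\qquad j=0,1.\tag{D2}$$

**Mean.** For a square-integrable function $\chi$ of $s$, let

$$U_\chi(g)=n^{-1/2}\sum_i\big(X_i\chi(u_i\cdot g)-\mathbb E_X[X\chi(u\cdot g)]\big).$$

Given $X$, the variable $u\cdot g$ is standard normal. Independence of the summands then gives

$$\mathbb E\|\Pi_bU_\chi\|^2\le(1+\delta)\,d_b\,\mathbb E\chi^2.\tag{D3}$$

For the identity function $\chi(s)=s$, the same calculation gives

$$\mathbb E\|U_s-U\|^2\le\mathbb E\big[|X|^2(1-|Q^{1/2}X|/\sqrt r)^2\big]=o(d).$$

By definition, $\mathbb E_1\mu-\mathbb E_0\mu=(2/n)\sum_b\mathbb E\langle H_b,U_{p_b}\rangle$. Since $U$ is linear in $g$, we have $\langle H_b,U\rangle=\theta\langle h_b,U\rangle$. Together with (D1), this yields

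$$n\,\mathbb E_1Z=\sum_b\mathbb E\big[2\theta\beta_b\langle h_b,U\rangle+2\langle H_b,U_{p_b-\beta_bs}\rangle\big]+o(d).\tag{D4}$$

**Second moment.** The functions $W_{bb'}=qc_bc_{b'}$ are even, bounded and Lipschitz. The two calls are independent given $G$. Using self-adjointness of $T_\theta$,

$$\begin{aligned}n\,\mathbb E_1Z^2=2\sum_{b,b'}\mathbb E_1\!\int\Big[&(T_\theta W_{bb'})(u\cdot g)\,(X\cdot h_b)(X\cdot h_{b'})\\&-W_{bb'}(u\cdot g)\,(X\cdot H_b(g))(X\cdot H_{b'}(g^*))\Big]d\gamma.\end{aligned}$$

By (C2) and Proposition C2, replacing $g^*$ with $g$ costs $O(\sqrt d\cdot d/\sqrt n)=o(d)$. Now apply (C2) to both terms. Distinct bands are orthogonal, so

$$n\,\mathbb E_1Z^2=2\sum_ba_b\,\mathbb E\big(\|h_b\|^2-\|H_b\|^2\big)+o(d).\tag{D5}$$

Completing the square gives

$$2\langle H_b,U_\chi\rangle+a_b\|H_b\|^2\ge-\|\Pi_bU_\chi\|^2/a_b.$$

Use this with $\chi=p_b-\beta_bs$, and combine (D3)–(D5), (B2), (B3) and Proposition B1. The result is

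$$\frac nd\Big(\mathbb E_1Z-\tfrac12\mathbb E_1Z^2\Big)\ge\sum_b\omega_b\mathcal V_b-C_1\big(1-\theta+K^{-1/4}\big)-o(1),\tag{D6}$$

where $C_1$ does not depend on $\theta$ or $K$.

**From moments to divergence.** Fix $\varepsilon\in(0,1/2]$ and a cutoff $A>0$. Put $\bar Z_j=Z_j\mathbf 1\{|Z_j|\le\varepsilon\}$ and $\Xi=\sum_j\log(1+\bar Z_j)$. The Donsker–Varadhan inequality gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb E_1\min(\Xi,A)-\log\mathbb E_0e^{\min(\Xi,A)}.$$

Let $\bar\mu$ be the conditional mean of $\bar Z_j$. By (D1), (D2) and $m=O(n/d)$, we have $m\bar\mu\to0$ in probability for nonmembers. Hence

$$\mathbb E_0e^{\min(\Xi,A)}\le\mathbb E_0\min\{e^A,(1+\bar\mu)^m\}\to1.$$

For members, $\Xi\le\sum_jZ_j+\sum_j|Z_j-\bar Z_j|$. The first sum has second moment at most $m\mathbb E_1Z^2+m^2\mathbb E_1\mu^2=O(1)$. The second has mean $o(1)$. So $\mathbb E_1(\Xi-A)_+\le O(1/A)+o(1)$.

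Finally, $\log(1+z)\ge z-(\frac12+\varepsilon)z^2$ for $|z|\le\varepsilon$. With (D2), we obtain

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge m\big(\mathbb E_1Z-(\tfrac12+\varepsilon)\mathbb E_1Z^2\big)-O(1/A)-o(1).$$

Insert (D6) and $md/n\to\kappa/2$. Let $d\to\infty$, then $A\to\infty$ and $\varepsilon\to0$, then $K\to\infty$ and $\theta\to1$, and then $\mathcal V_b\to\ell_b$. Optimizing over $q$ and the position gives $\kappa\mathcal L/2$. □

### A.6 Budgets above the threshold

*Proof of Theorem 1(b).* Choose a cell with $\eta_{t,b}=\eta_{\max}$, and apply Proposition B1 to that band alone. Query at independent $g_1,\dots,g_B\sim\gamma$, and average the statistics

$$Z_j=(X\cdot h_b(g_j))(X\cdot w_j)/\sqrt{nr}.$$

Because $h_b\cdot\Omega w=0$, their conditional mean is $\mu=\langle M,V(X)\rangle/\sqrt{nr}$, where $M=\int\bar h_bg^\top d\gamma$. Bessel's inequality gives $|M|_F^2\le\|h_b\|^2$. Also $\mathbb E_1\mu=\mathbb E\langle h_b,U\rangle/n$.

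Put $Y=n\mu/d_b$. By (B3) and (C1),

$$\mathbb E_0Y^2\to0,\qquad\mathbb E_1Y\ge1-CK^{-1/4}-o(1),\qquad\mathbb E_1Y^2\le\rho_b+o(1),$$

with $C$ independent of $K$.

Applying (T1) conditionally on $w$ shows that $(nr)^{-1}\sum_i(X_i\cdot w)^2X_iX_i^\top$ has expected operator norm $O(1)$. Hence $\mathbb E_1Z_j^2=O(d/n)$. The same bound for nonmembers follows from Gaussian moments. Thus $n/d_b$ times the average of the $Z_j$ estimates $Y$ with mean squared error $O(n/(Bd))\to0$.

Declare membership when this estimate exceeds $\varepsilon$. The FPR tends to zero. The TPR is at least $\mathbb P_1(Y>2\varepsilon)-o(1)$. For large $K$ and small $\varepsilon$, Cauchy–Schwarz gives

$$\mathbb P_1(Y>2\varepsilon)\ge\frac{(\mathbb E_1Y-2\varepsilon)^2}{\mathbb E_1Y^2}\ge\eta_{\max}\big(1-CK^{-1/4}-2\varepsilon\big)^2-o(1).$$

Use the remaining false-positive allowance to declare membership at random. Then let $K\to\infty$ and $\varepsilon\to0$. □

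*Proof of Theorem 1(c).* Run the plug-in learner on the first $\lceil\eta_{\max}n\rceil$ examples. Every risk tends to $1/\eta_{\max}\le\rho_{t,b}$. With probability $1-\eta_{\max}+o(1)$, the member is unused. In that case the attacker's view has the nonmember law. □

### A.7 The optimal learner

*Proof of the upper bound in Theorem 2 and of Theorem 1(a).* At positions outside $\mathcal T$, all our learners answer $F=0$.

**Construction.** At each $t\in\mathcal T$, take a minimizer in (A1), together with its $\sigma_b$. Its components are bounded. Replace $\psi_b$ by $T_\theta\psi_b/\theta$, keeping $\sigma_b$ unchanged.

The new $\psi_b$ has bounded first and second derivatives and satisfies $\mathbb E\psi_b'=\mathbb Es\psi_b=1$. Its second moment has not increased, because an odd function has no component of degree zero. By Jensen's inequality,

$$\sum_b\omega_b\psi_b(s)^2/\sigma_b^2\le\mathcal L/\theta^2\qquad\text{for all }s.\tag{E1}$$

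With $\hat w=w/|w|$, define

$$\varphi(X)=\mathbf 1\{|\Pi_bX|^2\le(1+3\delta)d_b\text{ for all }b\}\sum_b\Pi_b\big(\psi_b(X\cdot\hat w)X-\psi_b'(X\cdot\hat w)\hat w\big).$$

Using a fresh standard Gaussian $N$, answer

$$F(w)=|w|\Big(\frac1n\sum_i\varphi(X_i)+\frac1{\sqrt n}\sum_b\sigma_b\Pi_bN\Big),\qquad F(0)=0.$$

**Accuracy.** The indicator fails with negligible probability, because $\delta^2d\ge d^{1/3}$. Without it, Gaussian integration by parts gives

$$\mathbb E\,\Pi_b\varphi(X)=\mathbb E[\psi_b'(X\cdot\hat w)]\,\Pi_b\Delta\hat w=\Pi_b\Delta\hat w+O(\delta^2).$$

Also $\mathbb E|\Pi_b\varphi(X)|^2=(\mathbb E\psi_b^2+o(1))d_b$, uniformly in $\hat w$. Given $w$, the mean squared error in band $b$ is therefore at most

$$|w|^2\big[O(\delta^4)+(\mathbb E\psi_b^2+\sigma_b^2+o(1))\,d_b/n\big].$$

Since $\mathbb E|w|^2=(1+o(1))r$, the learner is $\eta$-efficient.

**Leakage.** By symmetry, take the member to be $X_1$. Reveal $X_2,\dots,X_n$ to the attacker, which can only increase the divergence. Condition on these examples, the candidate $X$ and the attacker's coins.

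After subtracting the known terms and rescaling, answer $j$ is $Y_j=\xi_j(X_1)+N_j$, where

$$\xi_j(x)=n^{-1/2}\sum_b\sigma_b^{-1}\Pi_b\varphi(x)$$

depends on the past only through query $j$. Uniformly over queries and examples, (E1) and the indicator give

$$|\xi_j(x)|^2\le\frac dn\Big(\frac{\mathcal L}{\theta^2}+o(1)\Big),\qquad|\xi_j(x)\cdot\xi_j(x')|\le\frac Cn\Big(\sum_b|x^\top\Pi_bx'|+\sqrt d\Big).\tag{E2}$$

Let $\mathbb P_*$ be the law under which the $Y_j$ are independent standard Gaussians. Put

$$\mathsf L_x=\exp\sum_j\big(\xi_j(x)\cdot Y_j-\tfrac12|\xi_j(x)|^2\big).$$

Relative to $\mathbb P_*$, the member density is $\mathsf L_X$. The nonmember density is $\bar{\mathsf L}=\mathbb E_{X'}\mathsf L_{X'}$, where $X'$ is an independent example. The divergence is thus at most $\mathbb E_1\log\mathsf L_X-\mathbb E_1\log\bar{\mathsf L}$. By (E2), the first term is at most $\kappa\mathcal L/(2\theta^2)+o(1)$.

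For the second term, note that $\mathsf L_x\mathsf L_{x'}$ equals a mean-one exponential martingale times $\exp\sum_j\xi_j(x)\cdot\xi_j(x')$. Consequently,

$$\mathbb E_*\bar{\mathsf L}^2\le\mathbb E_{X',X''}\exp\Big(B\sup_{\text{queries}}|\xi(X')\cdot\xi(X'')|\Big).$$

By (E2), the exponent is bounded and tends to zero in probability. So $\bar{\mathsf L}\to1$ in $L^2(\mathbb P_*)$. The same martingale identity gives $\mathbb E_*\mathsf L_X^2=O(1)$. By Cauchy–Schwarz, $\bar{\mathsf L}\to1$ in probability under the member law as well.

Jensen's inequality gives $(-\log\bar{\mathsf L})_+\le\mathbb E_{X'}|\log\mathsf L_{X'}|$. Under the member law, $\log\mathsf L_{X'}$ is a martingale with bounded variance plus a bounded drift. The right side is therefore bounded in $L^2$. Uniform integrability gives $\limsup\mathbb E_1[-\log\bar{\mathsf L}]\le0$.

Taking $\theta$ close to one completes the proof of Theorem 2. The case $\kappa=0$ and Pinsker's inequality give Theorem 1(a). □

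### A.8 The fixed class and path attacks

*Proof of Proposition 1.* Form disjoint folds of sizes $n_k=\lfloor n/(2k^2)\rfloor$ for $1\le k\le k_0=\lceil\log_2n\rceil$. On query $w$, start from $v_1=w$. Fold $k$ computes

$$Y_k=\frac1{n_k}\sum_{i\in\text{fold }k}X_i\operatorname{sign}(X_i\cdot v_k)\,\mathbf 1\{|X_i|^2\le2d\}+\frac{k^2}{\sqrt n}N_k.$$

Let $f_k$ be the projection of $\frac\pi2(v_k\cdot Y_k)Y_k-v_k$ onto the ball of radius $|v_k|/2$. Set $v_{k+1}=-Pf_k$, and answer $F=\sum_kf_k$. Then $|v_k|\le2^{1-k}|w|$.

The vector $v_k$ is independent of fold $k$. If $v_k\ne0$, then up to a negligible error the conditional mean of $Y_k$ is

$$Y_k^\circ=\sqrt{2/\pi}\ \Omega v_k\big/\sqrt{v_k^\top\Omega v_k}.$$

This vector has bounded norm and satisfies $\frac\pi2(v_k\cdot Y_k^\circ)Y_k^\circ-v_k=\Delta v_k$, which lies in the ball.

Put $\varepsilon_k=f_k-\Delta v_k$. Then $|\varepsilon_k|\le C|v_k||Y_k-Y_k^\circ|$. This follows by expansion when $|Y_k-Y_k^\circ|\le1$, and from $|\varepsilon_k|\le|v_k|$ otherwise. Hence $\mathbb E|\varepsilon_k|^2=O(k^44^{-k}dr/n)$.

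The linear map $F_\Sigma$ has norm at most one and satisfies $F_\Sigma(v)=\Delta v-F_\Sigma(P\Delta v)$. Telescoping gives

$$|F-F_\Sigma(w)|\le2\sum_k|\varepsilon_k|+|v_{k_0+1}|.$$

The mean squared error is thus $O(dr/n)$, so the risks are bounded.

For the leakage, reveal every $Y_k$. Given the past, replacing one example changes at most one conditional mean per query. The change is at most $2\sqrt{2d}/n_k$, against noise of standard deviation $k^2/\sqrt n$. By the chain rule, the divergence between any two neighboring training sets is $O(Bd/n)$. Convexity gives the same bound for $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. □

*Proof of Theorem 3.* Let $S_{-i}$ be the empirical second-moment matrix without example $i$. Let $i(w)$ be the least $i$ with $X_i\cdot w>r_t/2$, or $n$ if there is none. Answer

$$F(w)=(S_{-i(w)}-I)w.$$

For a fresh query, (T4) gives $i(w)=n$ outside a negligible event. The risks therefore have the same limit as those of the plug-in learner on $n-1$ examples, namely $1$.

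A path query has the form $w=PX+(P-P^2)^{1/2}z$. Its inner product with the candidate has mean at least $(1-\delta)r_t$. Its inner product with any other example has mean zero.

Apply (T4) and a union bound over queries and examples. Except with probability $CBn\exp(-c\min_tr_t)$, all queries about a member $X_I$ are answered using $S_{-I}$, and all queries about a nonmember are answered using $S_{-n}$.

The experiment that always uses $S_{-I}$ for the member has the same law as the one that always uses $S_{-n}$ for the nonmember. In each, the answers come from $n-1$ examples independent of the candidate and the noises. Coupling the actual experiments with these two proves the bound. □
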